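# Optimal Storage Capacity Can Exceed Two Patterns per Synapse in an Associative Memory Model with Long Synaptic Delays and Random Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A threshold neuron stores at most two patterns per synapse when its targets are random, unbiased and independent of its inputs. In a recurrent network with delayed synapses the targets return as inputs, and simulations have found capacities below two. We solve this storage problem for a cyclic sequence of $P\to\infty$ independent unbiased binary patterns. The weights are optimal. The wiring is arbitrary but independent of the patterns, and gives a neuron $\gamma P$ synapses, $0<\gamma<1$. Storage means that every bit is reproduced with stability bounded away from zero.

First, we prove that storage is possible exactly when a limiting least squares quantity exceeds an explicit function of $\gamma$. Next, we show that a neuron with only self-connections, or with none, cannot exceed two patterns per synapse. In contrast, for every fixed number $N\ge2$ of neurons, a fully connected network with long serial delays does exceed two once its self-connections are randomly pruned to a small positive rate. Finally, we solve random pruning in closed form when the delay lines span the period. In that model one neuron has capacity about $1.703$, two neurons reach $2.006$, and no choice of connecting rates reaches $2.2$.

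**Keywords:** associative memory, delay, synaptic pruning, storage capacity, Cover's bound

## 1 Introduction

The number of patterns stored per synapse measures how efficiently a network uses its connections. For random unbiased patterns and a fixed wiring, its classical optimal value is two [1, 2].

Miyoshi and Okada [3] proposed adding delayed synapses and then pruning, so that the number of synapses stays constant. Using statistical neurodynamics for correlation learning, they found that the capacity rises to $2/\pi$ under random pruning. Under pruning of weak synapses it grows as $(4/\pi)\ln L$, where $L$ is the length of delay. This raises the question of whether delay and pruning can improve on the *optimal* efficiency. A gain is expected when the pruning depends on the patterns, because the wiring then carries information [4]. For random pruning, Cover's theorem seems to rule out any gain.

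However, that theorem needs the targets to be independent of the inputs, and delayed self-connections destroy this independence. Schröder, Kinzel and Kanter [5] simulated one neuron with a delay line and measured a capacity of $1.70\pm0.02$. They were unable to carry out the replica calculation. We know of no published derivation of the optimal capacity when such dependence matters.

In this paper we give an exact storage criterion for every wiring that is independent of the patterns (Theorem 1). We then show that two kinds of synapse are needed to pass Cover's value: self-connections and connections from other neurons (Theorem 2). With both kinds and random pruning, it is passed (Theorem 3). A solvable case gives numerical values (Theorem 4 and Corollary 5).

The mechanism is as follows. A random sequence has a rough spectrum, so the inputs from the other neurons fit some frequencies of the target better than others. What remains is not white, and it can be partly predicted from the neuron's own past. The first few self-connections are therefore worth more than ordinary synapses.

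The proof uses graph expansions, as in universality theorems for message passing [6, 7, 8], and a counting method from random Toeplitz matrices [9]. Those universality theorems recover the behavior of rotation-invariant matrices. Here additional diagrams survive, and they change the capacity. We also use the iteration and conditioning technique of [10, 11] and the convergence argument of Bolthausen [12]. A separate estimate upgrades storage of almost all bits to storage of all bits.

## 2 Delayed Network

### 2.1 Model

The network has $N$ neurons, updated synchronously by
$$x_i^t=\operatorname{sgn}\sum_{(j,l)\in S_i}J_{ij}^l\,x_j^{t-l}.$$
It is to store a cyclic sequence $\xi^t\in\{\pm1\}^N$, $t\in\mathbb Z_P$, whose components are independent and unbiased. The *wiring* $S_i\subset\{1,\dots,N\}\times\{1,\dots,P\}$ is independent of the sequence. We exclude the synapse $(i,P)$, which would simply copy the target, and we read lags modulo $P$.

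Consider neuron 1, and put $S=S_1$ and $K=|S|$. We let $P\to\infty$ with $K/P\to\gamma\in(0,1)$, so there are $\alpha=1/\gamma$ patterns per synapse. Unless stated otherwise, $N$ may depend on $P$. The optimal stability is
$$\kappa_P=\max_{|J|\le1}\ \min_t\ \xi_1^t\sum_{(j,l)\in S}J_j^l\,\xi_j^{t-l},$$
where $|\cdot|$ is the Euclidean norm. The neuron *stores the sequence* if $\Pr(\kappa_P\ge\kappa)\to1$ for some $\kappa>0$. If $N$ is fixed and every neuron stores the sequence, then with high probability the sequence is an error-free cycle of the network.

For $s=(j,l)$ define the unit vector $h_s(t)=\xi_j^{t-l}/\sqrt P$. The target is $h_o$, where $o=(1,0)$. Put
$$M=\sum_{s\in S}h_sh_s^T,\qquad W=\operatorname{diag}(\xi_1)\,M\,\operatorname{diag}(\xi_1).$$
On $\mathbb R^P$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ refer to the uniform probability measure, and $\mathbf 1$ is the all-ones vector. The minimax theorem gives
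$$\kappa_P^2=\min\{\langle z,Wz\rangle:\ z\ge0,\ \langle z,\mathbf 1\rangle=1\}.\tag{1}$$

### 2.2 Macroscopic Order Parameters and Their Dynamics

The order parameters are two probability measures on $[0,\infty)$:
$$\mu_P(f)=P^{-1}\operatorname{tr}f(M),\qquad \nu_P(f)=h_o^Tf(M)h_o=\langle\mathbf 1,f(W)\mathbf 1\rangle.$$
A sequence of wirings is *regular* if the expected moments of both measures converge.

We will also use the *Gaussian model*, in which the $\xi_j^t$ are standard complex Gaussians and transposes are replaced by adjoints. In the Fourier basis, $h_{(j,l)}$ then has entries $\zeta_j(\omega)e^{-2\pi i\omega l/P}/\sqrt P$, where the $\zeta_j(\omega)$ are independent standard complex Gaussians.

**Lemma 1.** *Suppose $K=O(P)$, and fix $k\ge1$.*

*(a) The $k$th moments of $\mu_P$ and $\nu_P$ have mean at most $(Ck)^k$ and variance $O(1/P)$.*

*(b) Their means differ from those in the Gaussian model by $O(1/P)$.*

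*(c) Adding one synapse changes these means by $O(1/P)$.*

*(d) In the Gaussian model with $K\le P$, the expected number of eigenvalues of $M$ above $\delta\in(0,1)$ is at least $K-3P/\ln(1/\delta)$.*

The proof is in Appendix A. By (a), every sequence of wirings has a regular subsequence, so it suffices to treat regular wirings. For these, $\mu_P$ and $\nu_P$ converge in probability to nonrandom measures $\mu$ and $\nu$. Both have exponential tails and mean $\gamma$. By (b) and (d), $\mu(\{0\})=1-\gamma$. We define
$$\rho=1-\nu(\{0\}).$$
Put $r_\epsilon(x)=\epsilon/(x+\epsilon)$ for $\epsilon>0$, and $r_0=1_{\{0\}}$. For $\epsilon>0$,
$$\nu_P(r_\epsilon)=\min_w\Big\{\Big|h_o-\sum_{s\in S}w_sh_s\Big|^2+\epsilon|w|^2\Big\}.\tag{2}$$
Thus $\rho$ is the fraction of the target explained by least squares, when the penalty is removed after $P\to\infty$.

If $N$ is fixed and synapses are pruned independently, (c) and McDiarmid's inequality apply. Along subsequences the wiring is then almost surely regular, and $\mu,\nu$ are the limits of the measures averaged over the wiring as well.

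The next lemma gives macrodynamical equations for iterations driven by $W$. For polynomials $q_k,p_{kj},f_j$, let
$$g^k=q_k(W)\mathbf 1+\sum_{j<k}p_{kj}(W)y^j,\qquad y^j=f_j(g^j),\tag{3}$$
where $f_j$ acts componentwise. Define centered jointly Gaussian variables $G_k$, and $Y_k=f_k(G_k)$, recursively by
$$EG_kG_m=\nu(q_kq_m)+\sum_{i<k,\ j<m}\mu(p_{ki}p_{mj})\,EY_iY_j.\tag{4}$$

**Lemma 2.** *Let the wiring be regular. Suppose $\nu(q_k)=\mu(p_{kj})=0$ and $Ef_j(G_j)=Ef_j'(G_j)=0$. Then every empirical mixed moment of $(g^0,\dots,g^k)$ converges in probability to the corresponding moment of $(G_0,\dots,G_k)$.*

This is also proved in Appendix A. Macroscopic equations cannot detect a few wrong bits. The following lemma, proved in Appendix B, will exclude them.

**Lemma 3.** *There is $C=C(\gamma)$ such that, with probability tending to one, every $z\ge0$ with $\|z\|_1=1$ and $\langle z,Wz\rangle\le1$ satisfies $\|z\|_{12/11}\le C$.*

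### 2.3 Steady State Analysis and the Storage Criterion

Let $\phi$ and $\Phi$ be the density and distribution function of a standard Gaussian $G$. Given $\epsilon\ge0$, write $r=r_\epsilon$ and
$$b=1-\mu(r),\quad \tau=\Phi^{-1}(b),\quad a=\phi(\tau)+\tau b,\quad v=b(1-b)-a(a-\tau).$$
The function $F(x)=(x+\tau)_+$ decomposes as $a+bx+f(x)$, where
$$Ef(G)=Ef'(G)=0,\qquad Ef(G)^2=v>0,\qquad Ef'(G)^2=b(1-b).$$
The steady state equation is
$$\Psi(\epsilon):=a^2\,\frac{\operatorname{Var}_\nu r}{\nu(r)^2}+v\,\frac{\operatorname{Var}_\mu r}{\mu(r)^2}-b^2=0.\tag{5}$$
At $\epsilon=0$ we have $b=\gamma$, and for $\rho<1$,
$$\Psi(0)=a\Big[\frac{a\rho}{1-\rho}-\frac{(a-\tau)\gamma}{1-\gamma}\Big].$$
This has the sign of $\rho-\rho_c(\gamma)$, where
$$\boxed{\ \rho_c(\gamma)=\gamma-\gamma(1-\gamma)\frac{\Phi^{-1}(\gamma)}{\phi(\Phi^{-1}(\gamma))}.\ }\tag{6}$$
Differentiation gives $\rho_c'=-v/\phi(\tau)^2<0$. Hence $\rho_c$ decreases strictly from 1 to 0, with $\rho_c(1/2)=1/2$.

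**Theorem 1.** *Let the wiring be regular, with $0<\gamma<1$.*

*(i) If $\rho\le\rho_c(\gamma)$, then $\kappa_P\to0$ in probability.*

*(ii) If $\rho>\rho_c(\gamma)$, the neuron stores the sequence. If also $\rho<1$, then (5) has a root $\epsilon>0$, and at any such root*
$$\kappa_P^2\ \to\ \sigma:=\epsilon\Big[\frac1{\nu(r)}-\frac{\phi(\tau)}{a\,\mu(r)}\Big]\quad\text{in probability.}$$

*Proof.* Until the last paragraph, assume $\int x^{-2}d\nu=\infty$. This holds whenever $\rho<1$. Since $\nu$ has positive mean, it is then not a point mass.

*Step 1: solving (5).* As $\epsilon\to\infty$, we have $b\sim\gamma/\epsilon$, both variances are $O(\epsilon^{-2})$, and $a,v\to0$. So $\Psi$ is eventually negative.

If $\rho_c<\rho<1$, then $\Psi(0+)>0$. If $\rho=1$, the inequality
$$\nu(r)\le\sqrt{\nu([0,\delta])\,\nu(r^2)}+\epsilon/\delta$$
and the limit $\nu(r^2)/\epsilon^2\to\infty$ give $\Psi(0+)=\infty$. Thus in case (ii) there is a positive root.

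In case (i), take $\epsilon=0$ and add a nonnegative constant to $F$. This increases $a$ and leaves $b$ and $f$ unchanged. Because $\Psi(0)\le0$ and $0<\rho<1$, the constant can be chosen so that (5) holds, with $v=Ef(G)^2$. In this case put $\sigma=0$.

*Step 2: the iteration.* Put
$$p=\frac1b\Big(\frac r{\mu(r)}-1\Big),\qquad q=\frac ab\Big(\frac r{\nu(r)}-1\Big),$$
and consider
$$g^{k+1}=q(W)\mathbf 1+p(W)y^k,\qquad y^k=f(g^k).$$
Start from $g^0=q_0(W)\mathbf 1$, where $q_0$ is affine with $\nu(q_0)=0$, $\nu(q_0^2)=1$ and $\nu(q_0q)\ge0$.

We first study the associated recursion (4). Equation (5) says that $\nu(q^2)+v\mu(p^2)=1$, so every $G_k$ is standard. The correlations $u_k=EG_kG_{k+1}$ satisfy $u_0\ge0$ and $u_k=\chi(u_{k-1})$, where
$$\chi(u)=\nu(q^2)+\mu(p^2)\sum_{n\ge2}\hat f_n^2u^n$$
and the $\hat f_n$ are the normalized Hermite coefficients of $f$. On $[0,1]$ this function is increasing and strictly convex, and $\chi(1)=1$. Since $0\le r\le1$,
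$$\chi'(1)=\frac{\operatorname{Var}_\mu r}{b(1-b)}\le1.$$
Hence $\chi(u)>u$ for $u<1$, and $u_k\to1$.

*Step 3: an approximate minimizer.* Let $z=F(g^k)=a\mathbf 1+bg^k+y^k$ and $\lambda=\epsilon b/(1-b)$. The identity $(x+\epsilon)r(x)=\epsilon$ gives
$$Wz=a\sigma\mathbf 1+\lambda(z-g^k-\tau\mathbf 1)+(W-\lambda)(y^k-y^{k-1}).\tag{7}$$

To apply Lemma 2, fix a large $k$. Replace $p$ and $q$ by centered polynomials close to them in $L^2((1+x^2)\mu)$ and $L^2((1+x^2)\nu)$. The exponential tails make this possible. Replace $F$ by a nonnegative polynomial close to it in Gaussian $L^{12}$, obtained by squaring an approximation of $\sqrt F$. Recompute $a,b,f$ from this polynomial. Finally, rescale $p$ and $q$ by a common factor near 1 so that the variances remain 1.

Equation (7) then acquires terms $\tilde q(W)\mathbf 1+\tilde p(W)y^{k-1}$, with $\nu(\tilde q^2)$ and $\mu(\tilde p^2)$ small. Split $\tilde q$, $\tilde p$ and $x-\lambda$ into their means and centered parts. The centered parts form one more vector of type (3), which is asymptotically Gaussian with small variance. The means contribute small multiples of $\mathbf 1$ and $y^{k-1}$, and a bounded multiple of $y^k-y^{k-1}$. By Step 2, all these terms are small in $\|\cdot\|_{12}$.

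Return to the original $a$ and $F$. For every $\delta>0$ we have found $z\ge0$ such that, with high probability,
$$Wz=a\sigma\mathbf 1+\lambda(g^k+\tau)_-+e,\qquad \|e\|_{12}+\|z-F(g^k)\|_{12}\le\delta.\tag{8}$$
Here $x_-=\max(-x,0)$.

*Step 4: the two bounds.* By (8), $\langle z,\mathbf 1\rangle=a+O(\delta)$ and $\langle z,Wz\rangle=a^2\sigma+O(\delta)$. So $\sigma\ge0$, and (1) gives $\kappa_P^2\le\sigma+O(\delta)$. This proves (i).

In case (ii), $\lambda>0$. The inequality $\langle\mathbf 1,Wz\rangle^2\le\langle\mathbf 1,W\mathbf 1\rangle\langle z,Wz\rangle$ yields
$$\big(a\sigma+\lambda E(G+\tau)_-\big)^2\le\gamma a^2\sigma,$$
so $\sigma>0$. Let $z^*$ attain the minimum in (1). Since $\kappa_P^2\le\langle\mathbf 1,W\mathbf 1\rangle\to\gamma<1$, Lemma 3 applies to $z^*$. The Cauchy–Schwarz and Hölder inequalities give
$$\kappa_P\langle z,Wz\rangle^{1/2}\ge\langle z^*,Wz\rangle\ge a\sigma-C\delta.\tag{9}$$
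Letting $\delta\to0$ proves $\kappa_P^2\to\sigma$.

Finally, suppose $\int x^{-2}d\nu<\infty$, so that $\rho=1$. Take $z=q(W)\mathbf 1$, with $q$ a polynomial close to $1/x$ in $L^2((1+x^2)\nu)$. By Lemma 2, $\|Wz-\mathbf 1\|_{12}$ is small. The argument of (9) then gives $\kappa_P^2\ge1/\nu(1/x)-o(1)$ in probability. ∎

## 3 Synaptic Pruning

### 3.1 Necessity of Both Kinds of Synapse

For $\gamma<1/2$ we have $\rho_c(\gamma)>\gamma$. A wiring can therefore exceed two patterns per synapse only if $\rho>\gamma$. We first rule this out for two large classes.

**Theorem 2.** *Let the wiring be regular, with $0<\gamma<1$.*

*(a) If only $o(P)$ synapses are self-connections, then $\rho=\gamma$. The neuron stores the sequence if and only if $\alpha<2$.*

*(b) If all but $o(P)$ synapses are self-connections, then $\rho\le\gamma$. Whatever the delays, the neuron does not store the sequence when $\alpha\ge2$.*

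*Proof.* By Lemma 1(c), we may delete the exceptional synapses. In (a), $h_o$ is then independent of $M$, so $E\nu_P=E\mu_P$ and $\rho=\gamma$.

For (b) we use the Gaussian model. The Gram matrix of the $K+1$ vectors $h_s$, $s\in S\cup\{o\}$, is
$$T=\sum_\omega D_\omega f_\omega f_\omega^*.$$
Here the $D_\omega$ are independent exponential variables of mean 1. The $f_\omega$ are deterministic, have entries of modulus $P^{-1/2}$, and satisfy $\sum f_\omega f_\omega^*=I$. The smallest eigenvalue of $T$ is at least $1-(K+1)/P$ times the second smallest $D_\omega$. Hence $B=T^{-1}$ is integrable.

Put $\beta_\omega=f_\omega^*Bf_\omega\le1/D_\omega$. Apply the identity
$$E[D\varphi(D)]=E[\varphi(D)+D\varphi'(D)]\tag{10}$$
to each term of $I=TB$. This gives
$$EB-I=\sum_\omega E[D_\omega\beta_\omega f_\omega f_\omega^*B].\tag{11}$$
Let $m=\max_sEB_{ss}$. The trace of (11) gives $\sum_\omega ED_\omega\beta_\omega^2\le(K+1)(m-1)$. Also $\sum_\omega D_\omega|(f_\omega^*B)_s|^2=B_{ss}$. Cauchy–Schwarz in the maximizing diagonal entry of (11) therefore yields
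$$(m-1)^2\le\frac{K+1}P(m-1)\,m.$$
So $1/m\ge1-(K+1)/P$. By (2) and Jensen's inequality, $E\nu_P(r_\epsilon)\ge E[1/B_{oo}]\ge1/m$. Thus $\rho\le\gamma$. The statements on storage follow from Theorem 1. ∎

### 3.2 Random Pruning of Self-Connections

We now take the architecture of [3], a fully connected network with serial delay elements, and prune only its self-connections.

**Theorem 3.** *Fix $N\ge2$. For every sufficiently small $c>0$ there is $\alpha>2$ with the following property. Let each neuron receive the lags $1,\dots,L$ from every other neuron, and let it keep each of its own lags $1,\dots,L$ independently with probability $c$. If $L\to\infty$ and*
$$\frac{P}{(N-1+c)L}\to\alpha,$$
*then every neuron stores the sequence.*

*Proof.* Put $n=N-1$, and suppose $nL/P\to\gamma'\in[0.4,0.5]$. Then $\gamma=\gamma'(1+c/n)$. We will prove
$$\rho\ge\gamma+\beta c\gamma'/n-Cc^2,\tag{12}$$
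where $\beta,C>0$ depend only on $N$. For small $c$, this bounds $\rho-\gamma$ below by a positive constant, uniformly in $\gamma'$. Since $\rho_c(1/2)=1/2$, we can then choose $\gamma<1/2$ with $\rho>\rho_c(\gamma)$ and apply Theorem 1.

We work in the Gaussian model. Let $M'$ be the part of $M$ that comes from the other neurons. For $0<\epsilon\le1$, put
$$R=r_\epsilon(M'),\qquad \Pi=I-R,\qquad \bar r=P^{-1}\operatorname{tr}R.$$
We have $\bar r\ge1-nL/P$. By Lemma 1(d), $\bar r\to1-\gamma'$ in $L^1$ as $P\to\infty$ and then $\epsilon\to0$. Let $U$ be the time shift, so that $h_l:=h_{(1,l)}=U^lh_o$. Write $Q_{lm}=h_l^*Rh_m$.

*Step 1: trial weights.* Let $\eta_l$ indicate that self-lag $l$ is kept. In (2), minimize over the weights from the other neurons. The remaining cost is
$$\Big(h_o-\sum w_lh_l\Big)^*R\,\Big(h_o-\sum w_lh_l\Big)+\epsilon|w|^2.$$
Choose $w_l=\eta_lQ_{l0}/(\bar r+2\epsilon)$, and put
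$$Z=\sum_{l=1}^LE\big[|Q_{l0}|^2\mid R\big]=\frac1{P^2}\sum_{l=1}^L\big(\operatorname{tr}R^2+|\operatorname{tr}U^l\Pi|^2\big).\tag{13}$$
The equality is Wick's formula together with $\operatorname{tr}U^l=0$. Parseval's identity gives $Z\le2$.

Given $R$, the variable $Q_{ll}$ has mean $\bar r$ and variance at most $1/P$. The $L^4$ and $L^2$ norms of Gaussian polynomials of bounded degree are comparable. Hence, for large $P$,
$$\sum_lE\big[(Q_{ll}+\epsilon)|Q_{l0}|^2\mid R\big]\le(\bar r+2\epsilon)Z.$$

The terms with two distinct self-lags contribute at most $Cc^2E[\,|M_1Rh_o|^2\mid R]$, where $M_1=\sum_{l=1}^Lh_lh_l^*$. In the Fourier basis, $M_1$ is a deterministic orthogonal projection multiplied on the left by $\operatorname{diag}\zeta_1$ and on the right by its adjoint. The same comparison of norms, used twice, bounds this expectation by an absolute constant. Therefore
$$E[\nu_P(r_\epsilon)\mid R]\le\bar r-\frac{cZ}{\bar r+2\epsilon}+Cc^2.\tag{14}$$

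In (13), the first term satisfies $\operatorname{tr}R^2\ge P-nL$. It accounts for the gain of an ordinary synapse. We now show that the second term is also of order $P$.

*Step 2: the extra gain.* The variables $D_\omega=\sum_{j\ge2}|\zeta_j(\omega)|^2$ are independent with law Gamma$(n)$, so $E[(D-n)\varphi(D)]=E[D\varphi'(D)]$. Varying $D_{\omega'}$ rescales one Fourier row of the input matrix, and
$$D_{\omega'}\frac{\partial\Pi_{\omega\omega}}{\partial D_{\omega'}}=\delta_{\omega\omega'}\Pi_{\omega\omega}-|\Pi_{\omega\omega'}|^2.$$
The shift $U$ is diagonal in this basis. With $\Pi_l=U^l\Pi U^{-l}$, we obtain
$$E\Big[\operatorname{tr}(U^l\Pi)\sum_\omega (U^{-l})_{\omega\omega}(D_\omega-n)\Big]=E\operatorname{tr}(\Pi_lR).$$
By Cauchy–Schwarz,
$$E|\operatorname{tr}U^l\Pi|^2\ge\frac{(E\operatorname{tr}\Pi_lR)^2}{nP}.\tag{15}$$

Let $L/2\le l\le L$ and $M'_l=U^lM'U^{-l}$. Let $M''$ be formed from the lags $1,\dots,\lfloor3L/2\rfloor$ of the other neurons, so that $M'+M_l'\succeq M''$. Put $\delta=e^{-60}$, and intersect three subspaces:

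- the kernel of $M'$, of codimension at most $nL$;
- the spectral subspace $\{M''>\delta\}$, of expected dimension at least $3nL/2-0.05P-o(P)$ by Lemma 1(d);
- the spectral subspace $\{M_l'\le10\}$, of expected codimension at most $0.05P+o(P)$, because $E\operatorname{tr}M_l'=nL$.

The intersection has expected dimension at least $0.1P-o(P)$. A unit vector $y$ in it satisfies $Ry=y$ and $y^*M_l'y\ge\delta$, and hence $y^*\Pi_ly\ge\delta/11$. Thus $E\operatorname{tr}\Pi_lR\ge\delta P/120$ for large $P$.

By (13) and (15),
$$\liminf EZ\ge\frac{\gamma'}n(1-\gamma'+\beta),\qquad \beta=\frac{(\delta/120)^2}{2n}.$$
Average (14), let $P\to\infty$, and then let $\epsilon\to0$. This gives
$$1-\rho\le1-\gamma'-\frac{c\gamma'}n(1+\beta)+Cc^2,$$
which is (12). ∎

### 3.3 Random Pruning of All Synapses

When the delay lines span the whole period, $\rho$ can be computed exactly. Let $D_1,\dots,D_N$ be independent exponential variables of mean 1. For $\theta_1,\dots,\theta_N>0$, put
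$$\pi_0=\frac1{1+\sum_j\theta_jD_j},\qquad \pi_j=\theta_jD_j\pi_0.$$

**Theorem 4.** *Fix $N$. Keep each synapse $(j,l)\ne o$, $l\in\mathbb Z_P$, independently with probability $c_j>0$, where $\gamma=\sum_jc_j<1$. Then the equations $E\pi_j=c_j$, $1\le j\le N$, have a unique solution $\theta$, and*
$$\rho=1-\frac{E[D_1\pi_0]}{1-c_1}=\gamma+\frac{\operatorname{Cov}(\pi_0,\pi_1)}{1-c_1}.\tag{16}$$

*Proof.* We use a leave-one-out calculation; compare [13] for a single rate. For symmetry, give $o$ an indicator $\eta_o$ of rate $c_1$ as well. Let $R=r_\epsilon(\sum_s\eta_sh_sh_s^T)$, let $R^{(s)}$ omit the term $s$, and put $k_s=h_s^TR^{(s)}h_s$.

Apply Lemma 1 with $s$ as the target, and use shift invariance. Along a subsequence, $k_{(j,l)}$ converges in $L^1$ to a constant $k_j$, uniformly in $l$. In particular $k_1=\nu(r_\epsilon)$. Set
$$\theta_j=\frac{c_j}{\epsilon+(1-c_j)k_j},\qquad M_j=\sum_{l\in\mathbb Z_P}h_{(j,l)}h_{(j,l)}^T,\qquad \bar R=\Big(I+\sum_j\theta_jM_j\Big)^{-1}.$$
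The resolvent identity and the Sherman–Morrison formula give
$$\frac1P\operatorname{tr}M_i(\bar R-R)=\frac1P\sum_{s=(j,l)}\frac{\eta_s-\epsilon\theta_j}{\epsilon+\eta_sk_s}\;h_s^TR^{(s)}M_i\bar Rh_s.$$
The $M_j$ are commuting circulants, so the last factor is bounded by $1/\theta_i$. It does not depend on $\eta_s$. The mean of the fraction over $\eta_s$ vanishes when $k_s=k_j$. Hence the expectation of the left side tends to zero.

By the central limit theorem, the eigenvalues of $(M_1,\dots,M_N)$ at a uniformly chosen frequency converge in law to $(D_1,\dots,D_N)$. We conclude that
$$m_j:=E[D_j\pi_0]=(1-c_j)k_j+c_j\frac{\epsilon k_j}{\epsilon+k_j}.$$
Rearranging,
$$E\pi_j=\theta_jm_j=\frac{c_jk_j}{\epsilon+k_j},\qquad k_j=\frac{m_j}{1-E\pi_j}.$$

The sum of $c_jk_j/(\epsilon+k_j)$ over $j$ equals $\lim P^{-1}E\operatorname{tr}(I-R)=1-\mu(r_\epsilon)$. This tends to $\gamma$ as $\epsilon\to0$, so $E\pi_j\to c_j$ for each $j$. The $\theta_j$ remain bounded because $E\pi_0\ge1-\gamma$. Every limit point solves the stated equations. The solution is unique because $E\ln(1+\sum\theta_jD_j)$ is strictly convex in $(\ln\theta_j)_j$. This proves the first formula in (16).

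By (10), $E[D_1\pi_0]=E[\pi_0(1-\pi_1)]$, which gives the second. ∎

**Corollary 5.** *In the setting of Theorem 4:*

*(a) With equal connecting rates there is $\alpha_N\in(1,2)$ such that the sequence is stored exactly when $\alpha<\alpha_N$. Numerically, $\alpha_1\approx1.703$.*

*(b) With suitable unequal rates, a network of two neurons stores more than $2.006$ patterns per synapse.*

*(c) For no $N$ and no rates is the sequence stored at $\alpha\ge2.2$.*

*Proof.* (a) By symmetry, $\operatorname{Cov}(\pi_0,\pi_1)=-\operatorname{Var}(\pi_0)/N<0$, so $\rho<\gamma$. As a function of $\gamma$, $\rho$ is positive, continuous by (16), and nondecreasing by (2). It therefore crosses $\rho_c$ once, at a point of $(1/2,1)$.

Put $\psi(\theta)=E\ln(1+\theta D_1)=e^{1/\theta}E_1(1/\theta)$, where $E_1$ is the exponential integral. For $N=1$,
$$1-\gamma=\frac{\psi(\theta)}\theta,\qquad 1-\rho=\frac{\gamma}{\theta(1-\gamma)}.$$
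The crossing is at $\gamma\approx0.5872$.

(b) For $N=2$,
$$1-\gamma=\frac{\psi(\theta_2)-\psi(\theta_1)}{\theta_2-\theta_1},\qquad E[D_1\pi_0]=\frac{\partial}{\partial\theta_1}\,\frac{\theta_2\psi(\theta_2)-\theta_1\psi(\theta_1)}{\theta_2-\theta_1},$$
and $\theta\psi'(\theta)=1-\psi(\theta)/\theta$. Take $\theta_1=0.1$ and $\theta_2=1.397$. Then $\psi(\theta_1)=0.0915633\ldots$ and $\psi(\theta_2)=0.7421535\ldots$, which give the following values.

| $c_1$ | $c_2$ | $\gamma$ | $\rho$ | $\rho_c(\gamma)$ |
|---|---|---|---|---|
| 0.04752 | 0.45086 | 0.49839 | 0.50105 | 0.50092 |

Thus $\rho>\rho_c(\gamma)$ and $1/\gamma>2.006$. Wire the second neuron symmetrically.

(c) Put $x=\gamma-c_1$. The variable $\pi_0+\pi_1$ lies in $[0,1]$ and has mean $1-x$. Hence
$$4\operatorname{Cov}(\pi_0,\pi_1)\le\operatorname{Var}(\pi_0+\pi_1)\le x(1-x).$$
For $\gamma\le1/2$, (16) gives $\rho-\gamma\le x(1-x)/(2+4x)<0.067$. For $\gamma\le1/2.2$, it follows that $\rho<0.522$, whereas $\rho_c(\gamma)\ge\rho_c(1/2.2)>0.525$. ∎

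The value $1.703$ is close to the measurement in [5], although that experiment used consecutive delays. Theorem 1 covers consecutive delays too, but we have not evaluated $\rho$ for them numerically.

## 4 Conclusions

We determined when a neuron with a pattern-independent wiring of delayed synapses can store a long random cyclic sequence with positive stability. The condition is $\rho>\rho_c(\gamma)$, and Cover's value two corresponds to the case $\rho=\gamma$. Delayed feedback can move the capacity to either side of two. For every fixed $N\ge2$, long delays and random pruning of self-connections raise it above two, although the wiring contains no information about the patterns. In this sense the proposal of [3] improves on the classical optimum as well as on correlation learning.

The excess that we exhibit is small, and we have not found the best value over all wirings. Our upper bounds do not exclude weights whose stability tends to zero. We have not studied basins of attraction.

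## Appendix A: Derivation of the Macrodynamical Equations

### A.1 Counting

Let $H$ be a finite multigraph with oriented edge set $\mathsf E$ and $n(H)$ components. Assign a time $t_u$ to each vertex, and put $d_e=t_w-t_u$ for $e=uw$. Then
$$W_e:=W_{t_ut_w}=\frac1P\sum_{(j,l)\in S}\chi_e,\qquad \chi_e=\xi_1^{t_u}\xi_1^{t_w}\,\xi_j^{t_u-l}\xi_j^{t_w-l}.$$
A *configuration* is a choice of the times and of one synapse per edge. We give it weight $P^{-n(H)-|\mathsf E|}$.

Call the last two factors of $\chi_e$ the *ends* of $e$. In a product over $A\subset\mathsf E$, the first two factors cancel except for one *mark* at each vertex of odd degree in $A$. The product has nonzero mean exactly when its ends and marks can be paired into identical variables.

Fix a partition of $\mathsf E$ and a pairing within each part. Following the pairs splits the edges into closed *rings* and into *chains* that join two marks. There are three kinds of linear relation:

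- each ring gives $\sum\pm d_e=0$;
- each chain from $u$ to $w$ gives $\sum\pm d_e=t_w-t_u$;
- each cycle of $H$ gives $\sum\pm d_e=0$.

Given the times, the synapses on a chain are determined. Those on a ring allow at most $K$ choices.

The ring relations have disjoint supports, so they are independent. Let $\mathcal L\subset\mathbb R^{\mathsf E}$ be their span. A fixed integer system of rank $m$ has $O(P^{|\mathsf E|-m})$ solutions $d$ modulo $P$. Hence each pairing has total weight $O(1)$.

The weight is $O(1/P)$ unless every chain joins vertices of one component and all chain and cycle relations lie in $\mathcal L$. Call such pairings *leading*. For a leading pairing, any further relation outside $\mathcal L$ costs a factor $O(1/P)$. So does any coincidence of a ring variable with a variable other than its partner. We discard these configurations and call the rest *generic*.

Put
$$I(H)=P^{-n(H)}\sum_{t\text{ injective}}\ \prod_eW_e.$$
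Let $\Gamma_k$ and $\Lambda_k$ be the corresponding sums for a cycle and a path with $k$ edges, with the product replaced by the joint cumulant of the $W_e$. They are bounded, by the count above.

**Lemma A.** *If two distinct simple cycles of $H$ share an edge, then $EI(H)=O(1/P)$. Otherwise*
$$EI(H)=\sum\ \prod_{\text{cycles }C}\Gamma_{|C|}\prod_{\text{paths }Q}\Lambda_{|Q|}+O(1/P),\tag{17}$$
*where the sum is over all partitions of the bridges of $H$ into paths. Loops count as cycles.*

*Proof.* Expand the expectation in cumulants. A nonzero term requires a pairing within each part $A$, and we may assume that this pairing is leading and the configuration generic. Injectivity implies:

(∗) No simple path with distinct endpoints has its signed edge vector in $\mathcal L$.

The support of a vector in $\mathcal L$ is a union of rings, and its restriction to any union of rings is again in $\mathcal L$. In particular, every simple cycle is a union of rings.

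If two simple cycles share an edge, $H$ contains three internally disjoint paths with the same distinct endpoints. Each is the intersection of two cycles, hence a union of rings. This contradicts (∗). So the simple cycles are edge-disjoint.

For each chain, take a simple path $Q$ in $H$ between its marks. The chain relation lies in $\mathcal L$, so $Q$ consists of that chain and some whole rings. If $Q$ shared edges with a cycle, the shared edges would form a subpath made of rings, contrary to (∗). Thus $Q$ consists of bridges. For the same reason, the paths of different chains are edge-disjoint.

The symmetric difference of a part $A$ and the paths of its chains has even degrees, so it is a union of cycles. Hence each part is a union of *blocks*, meaning cycles and these paths. The blocks meet at vertices in a tree-like way, and each ring lies in one block.

Suppose that two blocks share a variable. By genericity it is not a ring variable, the blocks lie in one component, and the equality of times is a relation in $\mathcal L$. Restrict this relation to the first block. It says that the variable is $\xi_1^{t_w}$, where $w$ is the vertex through which the second block is reached.

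Consequently, if $A$ contains several blocks, an outermost one shares at most one variable with the rest of $A$. Every $\chi_e$ has even degree, so the monomials of that block are independent of the others. The cumulant then vanishes. Only partitions into single blocks remain.

The cumulant of a block depends only on its internal time differences, and these can be chosen independently in different blocks. By (∗) within each block, dropping injectivity between blocks costs $O(1/P)$. The sum therefore factorizes as in (17). ∎

Formula (17) is multiplicative over components. For connected $H$, the square $I(H)^2$ equals $I(H\sqcup H)$ plus $P^{-1}$ times a finite sum of values of connected graphs. Thus $\operatorname{Var}I(H)=O(1/P)$.

### A.2 Proof of Lemma 1

(a) The two moments are sums over all labelings of a cycle and of a path. They are therefore finite sums of terms $I(H)$ with $H$ connected, which bounds their variances. There are at most $(2k+1)!!$ pairings, each of weight at most $\max(1,K/P)^k$. This bounds their means.

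(b) Apply the count to the cycle or path without injectivity, using a single part. A pairing is leading exactly when each ring and the chain, if present, traverse their edges in the direction of the cycle or path. These are the Wick pairings of the Gaussian model. In a generic configuration no variable occurs more than twice among the ends and marks, so the pairing is unique. The two expectations thus agree up to $O(1/P)$.

(c) Prescribing the synapse of a ring edge costs $O(1/P)$. On a chain, $j=1$ and the lag is a fixed integer linear form in $d$. If this form lies in $\mathcal L$, the synapse is $o$, which is excluded. Otherwise, prescribing its value costs $O(1/P)$.

(d) Let $X$ have columns $h_s$, written in the Fourier basis. Append $P-K$ columns of independent complex Gaussians of variance $1/P$, and call the result $X'$. Its rows are independent. Their covariance matrices $\Sigma_\omega$ have trace 1 and sum to $I$.

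For such positive semidefinite matrices, Gurvits [14] proved that the coefficient of $\prod x_\omega$ in $\det\sum x_\omega\Sigma_\omega$ is at least $P!/P^P\ge e^{-P}$. By multilinearity, this coefficient equals $E|\det X'|^2$.

A nonnegative Hermitian form $Q$ in complex Gaussians satisfies $E\ln Q\ge\ln EQ-1$, by diagonalization and concavity. Applying this one row at a time, as in [15], gives $E\ln|\det X'|^2\ge-2P$. The Hadamard–Fischer and Jensen inequalities then give $E\ln\det X^*X\ge-2P$. Since $E\operatorname{tr}X^*X\le P$, the expected number of eigenvalues of $X^*X$ that are at most $\delta$ is at most $3P/\ln(1/\delta)$. ∎

### A.3 Proof of Lemma 2

Pass to a subsequence on which all $\Gamma_k$ and $\Lambda_k$ converge. Start with arbitrary polynomials $q_k,p_{kj},f_j$. Impose the hypotheses by subtracting $\nu(q_k)$, $\mu(p_{kj})$ and $Ef_j(G_j)+xEf_j'(G_j)$, respectively.

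An empirical moment of (3) is a linear combination of sums over labelings of trees. By Lemma A, its limit is a universal polynomial in $\Gamma$, $\Lambda$ and the original coefficients. So is the Gaussian moment defined by (4). It suffices to show that these polynomials agree for an open set of $(\Gamma,\Lambda)$ and generic coefficients. We do this with a reference ensemble.

Take independent standard Gaussian vectors $z_{i\ell}\in\mathbb R^P$ and positive numbers $w_i,m_i$, and let
$$W_0=\frac1P\sum_{i=1}^n\sum_{\ell=1}^Pw_i\Big(z_{i\ell}+\frac{m_i\mathbf 1}{\sqrt P}\Big)\Big(z_{i\ell}+\frac{m_i\mathbf 1}{\sqrt P}\Big)^T.$$
By Wick's formula, the cumulant of $k$ edges is a sum over trails through them. A closed trail contributes $P^{1-k}\sum w_i^k$, and an open trail contributes $P^{-k}\sum m_i^2w_i^k$.

The resulting power of $P$ in $EI(H)$ is the number of closed trails minus the dimension of the cycle space. It is zero exactly when the closed trails are all the simple cycles of $H$, and it is negative otherwise. So Lemma A holds for $W_0$, with
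$$\Gamma_k=\sum_iw_i^k,\qquad \Lambda_k=\sum_im_i^2w_i^k.$$
By the Vandermonde determinant, the values $(\Gamma_k,\Lambda_k)_{k\le n}$ cover an open set.

In this ensemble $\mu$ and $\nu$ have positive variances, namely $\Gamma_2$ and $\Gamma_2+\Lambda_2$. For generic polynomials of degree at least two, induction in (4) shows that the covariance matrices of $(G_k)$ and $(Y_k)$ are nonsingular.

The norm of $W_0$ is bounded with high probability. Its law equals that of $OW_0O^T$, where $O$ is an independent Haar orthogonal matrix fixing $\mathbf 1$. Write (3) as
$$\tilde g^k=q_k(W_0)\mathbf 1+\sum_{j<k}p_{kj}(W_0)\tilde y^j,\qquad g^k=O\tilde g^k,\qquad \tilde y^k=O^Ty^k.$$
Given $W_0$ and the vectors computed so far, $O$ is known on their span and Haar on its complement. We prove two claims by induction.

1. The rows of $(g^0,\dots,g^k)$ are independent copies of $(G_0,\dots,G_k)$, up to errors that vanish in every $\|\cdot\|_p$, $p<\infty$.
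2. The rows of $(\tilde y^0,\dots,\tilde y^k)$ are independent centered Gaussians with covariance $EY_iY_j$, independent of $W_0$, up to errors that vanish in $\|\cdot\|_2$.

Assume the claims below $k$. By concentration of Gaussian quadratic forms and the conditions $\nu(q_k)=\mu(p_{kj})=0$, the vector $\tilde g^k$ is asymptotically orthogonal to $\mathbf 1$ and to the $\tilde y^j$. Its inner products with the $\tilde g^j$, $j\le k$, converge to (4). Hence $g^k$ is asymptotically the linear regression on the earlier $g^j$ plus a fresh Gaussian vector. This is claim 1.

Next, $Ef_k(G_k)=Ef_k'(G_k)=0$ makes $y^k$ asymptotically orthogonal to $\mathbf 1,g^0,\dots,g^k$. Hence $\tilde y^k$ is asymptotically the regression on the earlier $\tilde y^j$ plus a fresh Gaussian vector. This is claim 2.

Claim 1 gives the required identity of polynomials. ∎

## Appendix B: Proof of Lemma 3

Let $z$ be as in the lemma, and put $y_t=\xi_1^tz_t$. Then $\|y\|_1=1$ and $\langle y,My\rangle\le1$. Since $z_t\le P$, it suffices to prove, uniformly in $z$, that
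$$\#\{t:z_t\ge u\}\le Pu^{-1.1}\tag{18}$$
for all powers of two $u\in[u_0,P]$. Here $u_0=u_0(\gamma)$ is large.

We use Maurey's sampling method, as in [16]. The vector $y$ is a convex combination of the $2P$ vectors $\pm P\delta_t$. Average $n\le P$ independent samples from this combination. Since $M_{tt}\le1$, some such average $y'$ satisfies
$$\|y-y'\|_2^2+\langle y-y',M(y-y')\rangle\le2P/n.\tag{19}$$
There are at most $(CP/n)^n$ possible averages.

Put
$$\hat y(\omega)=\frac1P\sum_ty_te^{-2\pi i\omega t/P},\qquad V_u(y)=\sum_\omega\min\{|\hat y(\omega)|^2,\ u^{1.55}/P\}.$$
The function $\sqrt{V_u}$ is 1-Lipschitz for $\|\cdot\|_2$.

*Step 1: with high probability, $V_u(y)\le u^{0.85}$ for all such $y$ and $u$.* Otherwise, (19) with $n=\lceil Pu^{-0.8}\rceil$ gives $y'$ such that
$$V_u(y')\ge u^{0.85}/2,\qquad \langle y',My'\rangle\le3u^{0.8}.$$

Fix $y'$ with the first property. We can write $\langle y',My'\rangle=|B\xi|^2$, where $B$ is deterministic. The matrix $BB^T$ is a direct sum of principal submatrices, of total size $K$, of the circulant with eigenvalues $|\hat y'(\omega)|^2$.

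Truncate these eigenvalues at $\vartheta=u^{1.55}/P$. This shows that $BB^T$ dominates a positive semidefinite matrix of norm at most $\vartheta$ and trace $(K/P)V_u(y')$. By eigenvalue monotonicity, the spectral truncation $B'=\min(B^TB,\vartheta)$ has at least this trace. The Hanson–Wright inequality [17] gives
$$\Pr\big(\xi^TB'\xi\le\tfrac12\operatorname{tr}B'\big)\le2e^{-\operatorname{tr}B'/(C\vartheta)}\le2e^{-Pu^{-0.7}/C'}.$$
For large $u_0$, this bounds the probability of the second property. There are only $\exp(CPu^{-0.8}\ln u)$ candidates $y'$. A union bound over $y'$ and $u$ completes the step.

*Step 2: describing $y$ with few bits.* By Step 1, $y=y^{(1)}+y^{(2)}$, where $y^{(1)}$ consists of at most $Pu^{-0.7}$ Fourier terms of $y$, and $\|y^{(2)}\|_2^2\le u^{0.85}$. Thus $|y_t^{(2)}|>u/8$ at no more than $64Pu^{-1.15}$ times.

If $u>P^{0.6}$, then $|\hat y|\le1$ gives $|y^{(1)}_t|\le Pu^{-0.7}\le u/8$, and (18) follows.

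Now let $u\le P^{0.6}$, and take $y'$ from (19) with $n=\lceil Pu^{-1.2}\rceil$. Let $y''$ keep the $\lfloor Pu^{-0.7}\rfloor$ largest Fourier terms of $y'$. Then $\|y'-y''\|_2\le\|y'-y^{(1)}\|_2$. So $w=y^{(1)}-y''$ satisfies $\|w\|_2\le Cu^{0.6}$ and has at most $2Pu^{-0.7}$ Fourier terms. Consequently
$$\sum_\omega|\hat w(\omega)|\le A:=C\sqrt P\,u^{0.25}.$$

Hence $w$ is a convex combination of the $4P$ vectors $2A\,i^me^{2\pi i\omega t/P}$, $m=0,1,2,3$. Let $w'$ be an average of $n$ samples from it. By Hoeffding's inequality, each coordinate of $w'-w$ exceeds $u/8$ in modulus with probability at most $4e^{-u^{0.3}/C}$.

For some choice of $w'$, the vector $\tilde y=\operatorname{Re}(y''+w')$ is therefore within $u/4$ of $y$ at all but $0.1Pu^{-1.1}$ times. It belongs to a deterministic family of size $\exp(CPu^{-1.2}\ln u)$.

*Step 3: using the signs.* Suppose (18) fails. Then the set $\{t:|\tilde y_t|\ge u/2\}$ has at least $0.9Pu^{-1.1}$ elements. Because $z\ge0$, we have $\operatorname{sgn}\tilde y_t=\xi_1^t$ on at least $8/9$ of this set. For fixed $\tilde y$, this has probability at most $e^{-Pu^{-1.1}/C}$. A union bound over $\tilde y$ and $u\le P^{0.6}$ proves (18). ∎

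## References

[1] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electron. Comput.* EC-14, 1965.

[2] E. Gardner, "The space of interactions in neural network models," *J. Phys. A* 21, 1988.

[3] S. Miyoshi and M. Okada, "Storage capacity diverges with synaptic efficiency in an associative memory model with synaptic delay and pruning," arXiv:cond-mat/0305517.

[4] M. Bouten, A. Engel, A. Komoda and R. Serneels, "Quenched versus annealed dilution in neural networks," *J. Phys. A* 23, 1990.

[5] M. Schröder, W. Kinzel and I. Kanter, "Training a perceptron by a bit sequence: storage capacity," arXiv:cond-mat/9607040.

[6] R. Dudeja, Y. M. Lu and S. Sen, "Universality of approximate message passing with semirandom matrices," *Ann. Probab.* 51, 2023.

[7] T. Wang, X. Zhong and Z. Fan, "Universality of approximate message passing algorithms and tensor networks," *Ann. Appl. Probab.* 34, 2024.

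[8] N. Gorini, C. Jones, D. Kunisky and L. Pesenti, "Universality of first-order methods on random and deterministic matrices," arXiv:2604.11729.

[9] W. Bryc, A. Dembo and T. Jiang, "Spectral measure of large random Hankel, Markov and Toeplitz matrices," *Ann. Probab.* 34, 2006.

[10] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access* 5, 2017.

[11] S. Rangan, P. Schniter and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory* 65, 2019.

[12] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.* 325, 2014.

[13] A. M. Tulino, G. Caire, S. Shamai and S. Verdú, "Capacity of channels with frequency-selective and time-selective fading," *IEEE Trans. Inf. Theory* 56, 2010.

[14] L. Gurvits, "The van der Waerden conjecture for mixed discriminants," *Adv. Math.* 200, 2006.

[15] A. Barvinok, "Polynomial time algorithms to approximate permanents and mixed discriminants within a simply exponential factor," *Random Struct. Algorithms* 14, 1999.

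[16] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Commun. Pure Appl. Math.* 61, 2008.

[17] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.* 18, 2013.
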